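\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{The critical number of rays for $\ell^1$ recovery of sparse images\\ in fan-beam x-ray CT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the phase transition of $\ell^1$-minimization for the standard system matrix of computed tomography (CT), with equi-angular fan-beam views, equally spaced rays and path lengths as entries. For a random image with about $k$ nonzeros among $n$ pixels, where $k$ is any power of $n$ strictly between $\sqrt n$ and $n$, the transition occurs at $2\Lambda k\log(n/k)$ rays. For non-negative images, $\Lambda$ is an isoperimetric constant: the largest ratio of the share of nonzeros in a region to the share of rays crossing it. For signed images it is given by a second variational formula. Above the transition the image is the unique minimizer, and its dual certificate has a fixed margin. Below it, a signed image is not a minimizer, and for a non-negative image the best margin tends to zero. For uniformly scattered nonzeros and usual fan angles, CT attains the Gaussian value $\Lambda=1$ on non-negative images and is strictly worse on signed ones.
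\end{abstract}

\section{Introduction}
Sparse regularization is used in CT to reduce the number of views. For Gaussian matrices it is known how far such a reduction can go. When $k/n\to0$, recovery of a $k$-sparse vector of length $n$ by $\ell^1$-minimization takes $(2+o(1))k\log(n/k)$ measurements, with or without a sign constraint \cite{DT,ALMT}. A CT matrix, however, is deterministic and sparse, and its neighboring columns are strongly correlated.

J\o rgensen, Kruschel and Lorenz \cite{JKL} nevertheless observed sharp phase transitions for fan-beam matrices, using a numerical test for solution uniqueness. Their non-negative test images needed fewer views than their signed ones, and they asked for a theoretical explanation of the transitions. J\o rgensen and Sidky \cite{JS} then compared CT with Gaussian sampling. The transition curves coincided for non-negative images under a sign constraint. CT was slightly worse for signed images, and spatial structure in the support moved the CT curve only.

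Existing theory does not reach these observations. Petra and Schn\"orr \cite{PS} give an average-case analysis for a few fixed lattice directions. Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} recover images that are $k$-sparse in a wavelet basis from about $k$ random views, up to logarithms. For $k>\sqrt n$ this is more than full sampling. Chen, Zhang, Ji, Dong and Liu \cite{Chen} prove the Gaussian transition for randomly signed vectors with $k\asymp n$ and a class of deterministic matrices. Their criterion forces the projection onto the row space to have asymptotically constant diagonal, which fails for the matrices studied here.

The present work determines the critical sampling level of fan-beam CT, including its constant, for non-negative and signed images with any continuous positive density of nonzeros. Only about $k\log(n/k)/\sqrt n$ views are needed. We obtain an inexact dual certificate from one filtered backprojection. The main difficulty is that the pixels where it fails depend on the image, and no randomness is left in the matrix to repair them. We use the theorem of Park and Pham \cite{PP} to show that these pixels carry a negligible part of every null vector.

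Section~\ref{sec:model} states the results. Section~\ref{sec:matrix} collects properties of the system matrix, and Section~\ref{sec:filters} constructs the filters. Sections~\ref{sec:above} and~\ref{sec:below} treat sampling above and below the critical level. Section~\ref{sec:conclusion} discusses what remains open.

\section{Sparse image reconstruction from fan-beam data}\label{sec:model}

\subsection{Imaging model}
Let $\DD$ be the closed unit disk, with area normalized to one. Pixels are the squares of a grid of width $1/N$ whose centers lie in $\DD$. We identify pixels with their centers; there are $n\sim\pi N^2$ of them. Fix $R>1$ and $\Delta>0$. The source $S_\beta=R(\cos\beta,\sin\beta)$ takes the $V$ positions $\beta_v=\beta_0+2\pi v/V$. In each view the fan angles $\gamma$ of the rays run through $[-\gamma_0,\gamma_0]$ in steps of $\Delta/N$, where $\sin\gamma_0=1/R$. This gives $M\sim2\gamma_0N/\Delta$ rays per view and $m=MV$ in total. The entry $A_{rx}$ of the system matrix is the length of ray $r$ inside pixel $x$, in pixel widths.

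For compact $\Omega\subset\DD$, let $\nu(\Omega)$ be the proportion of the lines $(\beta,\gamma)\in[0,2\pi]\times[-\gamma_0,\gamma_0]$ that meet $\Omega$.

We also need a continuous counterpart of $A$. Let $\theta$ be the direction and $\gamma(x,\beta)$ the fan angle of the line from $S_\beta$ to $x$. Then $d\theta/d\beta=R\cos\gamma/|x-S_\beta|$. Near $x$ the rays are $\Delta_x=\Delta|x-S_\beta|$ pixel widths apart. Let $g_\theta(s)$ be the length of the chord of the unit square with direction $\theta$ at offset $s$ from its center. For a detector frequency $\lambda\in[0,\pi]$ put
\[
W(x,\beta,\lambda)=\sum_{j\in\ZZ}\cos(j\lambda)\int g_\theta(\Delta_xs)\,g_\theta(\Delta_x(s+j))\,ds .
\]
This is the spectrum of an autocorrelation, so $W\ge0$. It is continuous, and in $\lambda$ it is a cosine polynomial of bounded degree whose mean is bounded away from zero. Give the set $\mathcal Z$ of triples $(\beta,\gamma,\lambda)$ the uniform probability measure. The operators
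\begin{align*}
\cR F(\beta,\gamma,\lambda)&=\frac{2\gamma_0}{\pi}\int_{\text{chord }(\beta,\gamma)}F(y)W(y,\beta,\lambda)|y-S_\beta|\,d\ell(y),\\
\cR^*q(x)&=\frac1{2\pi^2}\iint W(x,\beta,\lambda)\,q(\beta,\gamma(x,\beta),\lambda)\,d\beta\,d\lambda
\end{align*}
are adjoint to each other; $d\ell$ is arc length. The operator $\cR$ is compact on $L^2$, because the Radon transform is compact and the weight is a uniform limit of sums of products. For $F\ge0$ and $q>0$, polar coordinates and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\cR^*\cR F(x)\le C\int\frac{F(y)}{|x-y|}\,dy,\qquad \frac1{\cR^*q}\le C\,\cR^*(1/q).
\end{equation}

\subsection{Image classes and the uniqueness test}
Fix a continuous $\rho>0$ on $\DD$ with $\int\rho=1$, and write $\kappa=k/n$ and $L=\log(n/k)$. The support $I$ of the image $f$ contains each pixel $x$ independently with probability $\kappa\rho(x)$. We keep the class names of \cite{JKL}. In the \textbf{spikes} class the nonzeros are positive. In the \textbf{signed-spikes} class they have independent uniform signs. Their magnitudes are arbitrary.

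For both classes we minimize $\|f'\|_1$ subject to $Af'=Af$. The test in \cite{JKL} computes
\[
t^\star=\inf\{\|A_{I^c}^Tw\|_\infty:\ A_I^Tw=\sign(f)_I\}.
\]
The image is a minimizer exactly when $t^\star\le1$. It is the unique minimizer exactly when $t^\star<1$ and $A_I$ is injective. The implemented test requires $t^\star<1-\epsilon$ for a fixed tolerance $\epsilon$. By linear programming duality, $t^\star$ is the least $t$ such that
\begin{equation}\label{eq:dual}
|\langle\sign f,h\rangle|\le t\|h_{I^c}\|_1\quad\text{for all }h\in\ker A .
\end{equation}

\subsection{Critical sampling levels}
Define
\[
\Lambda_+=\sup_\Omega\frac{\int_\Omega\rho}{\nu(\Omega)},\qquad
\Lambda_\pm=\sup_\omega\frac{\int\rho/J_\omega}{\int\omega},\quad\text{where }J_\omega=\cR^*\Big(\frac1{\cR\omega}\Big).
\]
Here $\Omega$ ranges over compact sets of positive area and $\omega$ over positive continuous functions on $\DD$. We write w.h.p.\ for ``with probability tending to one''. The positive constants $c,C$ may change from line to line, and never depend on $N$.

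\begin{theorem}\label{thm:main}
Let $N\to\infty$ with $k=N^{1+\alpha+o(1)}$ for some $0<\alpha<1$, and suppose that
\[
\frac{m}{2k\log(n/k)}\to\tau\in(0,\infty).
\]
Put $\Lambda=\Lambda_+$ for spikes and $\Lambda=\Lambda_\pm$ for signed-spikes.
\begin{enumerate}
\item If $\tau>\Lambda$, then w.h.p.\ $A_I$ is injective and $t^\star\le1-c$. In particular, $f$ is the unique minimizer.
\item If $\tau<\Lambda$, then w.h.p.\ $t^\star\ge1-N^{-c}$ for spikes, and $t^\star\ge1+c$ for signed-spikes.
\end{enumerate}
\end{theorem}

Thus a non-negative image needs $2\log(n/k)$ rays per nonzero through every region. The shape of the pixel footprint does not enter $\Lambda_+$.

\begin{corollary}\label{cor}
We have $1\le\Lambda_+\le\Lambda_\pm<\infty$. If $\rho$ is radial, then
\[
\Lambda_+=\max_{0<r\le1}\frac{\gamma_0}{\arcsin(r/R)}\int_{|x|\le r}\rho .
\]
If $\rho=1$ and $\tan\gamma_0\le2\gamma_0$, then $\Lambda_+=1<\Lambda_\pm$. The condition holds for all fans of opening at most $133^\circ$.
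\end{corollary}
\begin{proof}
The choice $\Omega=\DD$ gives $\Lambda_+\ge1$, and \eqref{eq:basic} gives $\Lambda_\pm<\infty$. The filter of Lemma~\ref{lem:signedfilter} below also proves part 1 for spikes when $\tau>\Lambda_\pm$. Hence $\Lambda_+\le\Lambda_\pm$ by part 2.

Let $\Lambda_0$ be the displayed maximum. It is the supremum over the centered disks $\DD_r$. Define $s(r)\le r$ by $\Lambda_0\nu(\DD_{s(r)})=\int_{\DD_r}\rho$. Draw $x$ with density $\rho$, and then choose uniformly an oriented line through $x$ at distance $s(|x|)$ from the origin. By symmetry, the law of this line is at most $\Lambda_0$ times the uniform law of $(\beta,\gamma)$. The line meets $\Omega$ whenever $x\in\Omega$, so $\Lambda_+=\Lambda_0$.

For $\rho=1$ the maximum is at $r=1$, because $\sin^2\gamma/\gamma$ increases while $\tan\gamma\le2\gamma$. Moreover $\int J_1=1$, and
$J_1(x)\ge c\int(1-|x|^2\sin^2\theta)^{-1/2}d\theta\to\infty$ as $|x|\to1$. So $J_1$ is not constant, and Jensen's inequality gives $\Lambda_\pm\ge\int1/J_1>1$.
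\end{proof}

\section{Properties of the system matrix}\label{sec:matrix}
The assumptions give $V=N^{\alpha+o(1)}$, $L\asymp\log N$ and $V/N\asymp\kappa L$. Put
\[
H=N^{\min(\alpha,1-\alpha)/20},\qquad d(x,y)=1+N|x-y|.
\]
For the analysis we call a ray \emph{discarded} in the following cases.
\begin{itemize}
\item[(i)] Its fan angle is within $H/N$ of $\frac{\pi}{2V}\ZZ$.
\item[(ii)] Its slope relative to the nearer axis is within $1/(jH^2)$ of a fraction with denominator $j\le H$.
\end{itemize}
The missing rays beyond the edges of the fan also count as discarded. All other rays are \emph{retained}. Rule (i) removes rays passing near the origin or near another source. In particular, no retained ray meets a pixel with $|x|<H/(2N)$. Rule (ii) removes $O(H^2)$ intervals of directions, of total length $O(1/H)$.

Let $X_0$ be the set of pixels with $|x|\le H^3/N$. It contains no point of $I$, except with probability $O(\kappa H^6)\le N^{-c}$.

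\subsection{Equidistribution and crossings of rays}
\begin{lemma}\label{lem:views}
\begin{enumerate}
\item If $T\le CN$ and $T|x|\ge cH$, the points $(\beta_v/2\pi,\,T\gamma(x,\beta_v))$ modulo one have discrepancy $O(N^{-c})$.
\item If $x\notin X_0$, only $O(VN^{-c})$ views have a discarded ray within $\sqrt H$ pixel widths of $x$. If $x\in X_0$, only $o(V)$ views have both a discarded and a retained ray within that distance.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $\psi=\gamma(x,\cdot)/|x|$, together with their sinusoidal limits as $x\to0$, form a compact family of non-constant periodic analytic functions. For fixed $j\ge1$, the zeros of $\psi^{(j)}$ therefore have bounded number and order. So $\{|\psi^{(j)}|\le N^{-a}\}$ is covered by $O(1)$ arcs of length $O(N^{-ca})$.

By the Erd\H os--Tur\'an inequality it suffices to bound $\sum\exp(2\pi iT'\psi(\beta_v))$ by $VN^{-c}$ on any arc, for $cH\le T'\le N^2$. If $T'\le\sqrt V$, take $j=1$. Outside the exceptional arcs, the Kusmin--Landau inequality bounds the sum by $CVN^a/T'$ on each interval where $\psi'$ is monotone. Otherwise choose $j\ge2$ with $V^{-3/2}<T'V^{-j}\le V^{-1/2}$. Van der Corput's test \cite[Theorem 5.13]{Tit} bounds a sum of at most $V$ terms, whose phase has $j$th derivative of size between $\eta$ and $b\eta$, by
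\[
C\big(b^{2/K}V\eta^{1/(2K-2)}+V^{1-2/K}\eta^{-1/(2K-2)}\big),\qquad K=2^{j-1}.
\]
Here $\eta\asymp N^{-a}T'V^{-j}$ and $b=CN^a$. A small fixed $a>0$ proves part 1.

For part 2, rule (ii) affects $O(V/H+H^2)$ views, and the edges of the fan affect $O(VN^{-c})$. For rule (i) and $x\notin X_0$, choose $T\asymp N/H^2$ in $\frac{2V}\pi\ZZ$. In an affected view, $T\gamma(x,\beta_v)$ is within $C/H$ of an integer, so part 1 applies. For $x\in X_0$, rule (i) can produce rays of both kinds only if $|x|\ge H/(2N)$ and $N|\gamma(x,\beta_v)|=H+O(\sqrt H)$. This confines $\beta_v$ to $O(1)$ arcs of length $o(1)$.
\end{proof}

With $T=N/\Delta$, part 1 lets us replace a sum over the rays near a pixel, averaged over the views, by an integral over $\beta$ and the detector position.

\begin{lemma}\label{lem:gram}
Let $r,r'$ be rays at most $\sqrt H$ positions from a retained ray $(\beta,\gamma)$ of the same view. For continuous $F$ we have, uniformly,
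\[
\frac Mn\sum_yF(y)A_{ry}A_{r'y}=\frac1\pi\int_0^\pi\cR F(\beta,\gamma,\lambda)\cos((r-r')\lambda)\,d\lambda+o(1).
\]
For $F=1$ the error is $O(1/H)$. The sum and the integral vanish unless $|r-r'|\le C$.
\end{lemma}
\begin{proof}
By Dirichlet's theorem and rule (ii), the slope is within $1/(jH^2)$ of a reduced fraction with denominator $H<j\le H^2$. Say the ray is nearer to horizontal, and cut it into pieces of $j$ pixel columns. In each piece the vertical offsets of the pixel centers from the ray form a translate of $j^{-1}\ZZ$, up to errors of at most $1/j$.

Freeze $F$, $\theta$ and $\Delta_y$ on each piece. The function $g_\theta(s)$ is $O(H^2)$-Lipschitz in both variables here, so this changes the matrix entries by $O(H^5/N)$. The sum over a piece becomes a Riemann sum of a function of bounded variation, and differs from the corresponding integral by $O(1)$. There are $O(N/H)$ pieces, and the ends of the chords contribute $O(\sqrt{NH})$. The main term is
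\[
N\int F(y)\,\Delta_y\int g_\theta(\Delta_ys)g_\theta(\Delta_y(s+r-r'))\,ds\,d\ell(y).
\]
Since $n/M=\pi N\Delta/(2\gamma_0)+O(1)$, the claim follows.
\end{proof}

For $1\le B\le\sqrt H$, a \emph{strip} of width $B$ is the set of pixels within $B$ pixel widths of a retained ray. Let $p_{xy}$ be the fraction of views in which $x$ and $y$ lie in a common strip.

\begin{lemma}\label{lem:cross}
We have
\[
p_{xy}\le\frac{CB}{d(x,y)}+\frac CV,\qquad
\sum_yp_{xy}p_{x'y}\le CB^2\frac NV\Big(\frac1{d(x,x')}+\frac1H\Big).
\]
When the last sum is expanded over pairs of views, the pairs of different views contribute at most $CB^2N/(VH)$.
\end{lemma}
\begin{proof}
If the fan angles of $x$ and $y$ differ by $O(B/N)$, the source lies in one of two arcs of length $CB/d(x,y)$. This gives the first bound. A strip has $O(BN)$ pixels, so it also bounds the contribution of equal views to the sum.

A retained ray $(\beta_v,\gamma)$ meets the source circle again at an angle $\beta^*=\beta_v+\pi\pm2\gamma$. By rule (i), $\beta^*$ is at least $H/N$ from every source. Where its strip meets a strip of view $v'\ne v$, the sine of the angle between them is at least $c\min(|\beta_{v'}-\beta_v|,|\beta_{v'}-\beta^*|)$, with distances taken on the circle. The number of common pixels is at most $CB^2$ divided by this sine. Summing over $v'$ gives $CB^2(V\log V+N/H)\le CB^2N/H$. Now sum over $v$ and divide by $V^2$.
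\end{proof}

\subsection{Filtered backprojection}
Let $q>0$ be continuous on $\mathcal Z$ and a cosine polynomial of bounded degree in $\lambda$. For retained rays $r,r'$ of one view, set $\mathsf T_{rr'}=\frac1\pi\int_0^\pi q\cos((r-r')\lambda)\,d\lambda$, with $q$ evaluated on the line midway between them. All other entries of $\mathsf T$ are zero. Put $Q=V^{-1}A^T\mathsf TA$. Then $|Q_{xy}|\le Cp_{xy}$ for strips of constant width.

\begin{lemma}\label{lem:fbp}
There is $\vartheta<1$ such that, for continuous $F\ge0$ and uniformly in the pixels,
\begin{align*}
Q_{xx}&=\cR^*q(x)+o(1)&&(x\notin X_0),\\
\sum_yF(y)Q_{xy}^2&\le\frac nm\big(\cR^*(q^2\cR F)(x)+o(1)\big)&&(\text{all }x),\\
|Q_{xy}|&\le\vartheta\,\cR^*q(x)&&(x\ne y,\ y\notin X_0).
\end{align*}
\end{lemma}
\begin{proof}
Apply a Toeplitz quadratic form with symbol $b(\lambda)$ to the footprint $(g_\theta(\Delta_x(s+r)))_{r\in\ZZ}$ and average over $s\in[0,1]$. The result is $\frac1\pi\int_0^\pi Wb\,d\lambda$. With $b=q$, Lemma~\ref{lem:views} gives the first statement.

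In the second, different views contribute $o(n/m)$ by Lemma~\ref{lem:cross}. By Lemma~\ref{lem:gram}, a view with only retained rays near $x$ contributes $V^{-2}$ times the form with symbol $\frac nMq^2\cR F$, up to $o(N/V^2)$. A view with only discarded rays near $x$ contributes nothing. The remaining $o(V)$ views contribute $O(N/V^2)$ each. The symbol is non-negative, so averaging gives the upper bound.

The third statement follows from Lemma~\ref{lem:cross} unless $d(x,y)\le C$. In that case Lemma~\ref{lem:views} provides $cV$ rays that have length at least $1/4$ in $y$ and miss $x$. Since $q\ge c$, we get $Q_{xx}+Q_{yy}\pm2Q_{xy}\ge c$. Both diagonal entries are $\cR^*q(x)+o(1)$.
\end{proof}

\section{Construction of filters}\label{sec:filters}
A \emph{filter} is a finite list of pairs $(q,u)$ of continuous functions, with $q>0$ on $\mathcal Z$ and $u\ge0$ on $\DD$. Its \emph{gain} and \emph{noise level} are
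\[
\phi=\sum u\,\cR^*q,\qquad \sigma=\sum\big(\cR^*(q^2\cR(\rho u^2))\big)^{1/2}.
\]

\subsection{Filters for spikes}
\begin{lemma}\label{lem:posfilter}
If $\tau>\Lambda_+$, there is a filter with $\sigma<\sqrt\tau\,\phi$ on $\DD$.
\end{lemma}
\begin{proof}
Fix $\Lambda_+<\tau'<\tau$. For a large number $b$, consider the equation
\[
\omega=\min\Big(b,\frac{\rho}{\tau'\cR^*q}\Big),\qquad q=\frac1{1+\cR\omega}.
\]
On positive continuous functions bounded by $b$, the right side is a strict contraction for the metric $\|\log(\omega/\omega')\|_\infty$. So there is a solution. If $\omega<b$ everywhere, take $u=\sqrt{\omega/\rho}$. Then $\sigma^2\le\cR^*q$ and $\phi^2=\cR^*q/\tau'$, as required.

Suppose instead that $\omega$ attains $b$ along a sequence $b\to\infty$. At such a point \eqref{eq:basic} gives $b\le C+C\int\omega(y)|x-y|^{-1}dy$. Hence $\{\omega\ge cb\}$ has area at least $c$. By the pigeonhole principle there are levels $1\le s<s'\le\sqrt b$ such that $s'/s\to\infty$ and the area of $\{s<\omega\le s'\}$ tends to zero. Since $\omega\cR^*q\le\rho/\tau'$,
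\[
\frac1{\tau'}\int_{\omega>s}\rho\ \ge\int_{\mathcal Z}\frac{\cR(\omega1_{\omega>s})}{1+\cR\omega}\ \ge\int_{\mathcal Z}\frac{\cR1_{\omega>s'}}{\cR1_{\omega>s'}+Cs/s'} .
\]
Along a subsequence, $1_{\omega>s'}$ converges weakly to some $g\ne0$ with $0\le g\le1$. By compactness we may assume $\cR1_{\omega>s'}\to\cR g$ almost everywhere. Let $E=\{g>0\}$, and let $\nu'$ be the proportion of lines meeting $E$ in positive length. On each such line $\cR g>0$ for almost every $\lambda$. Fatou's lemma therefore gives $\tau'\nu'\le\int_E\rho$.

For a fixed source, almost every fan angle whose line meets $E$ in length zero is a density point of the set of such angles. The corresponding line contains no density point of $E$. So every compact set $\Omega$ of density points of $E$ has $\nu(\Omega)\le\nu'$. It follows that $0<\int_E\rho\le\Lambda_+\nu'$, which contradicts $\tau'>\Lambda_+$.
\end{proof}

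\subsection{Filters for signed-spikes}
\begin{lemma}\label{lem:signedfilter}
If $\tau>\Lambda_\pm$, there is a filter with $\phi=1$ and $\sigma<\sqrt\tau$ on $\DD$.
\end{lemma}
\begin{proof}
The noise levels of filters with gain one form a convex subset of $C(\DD)$. If the claim fails, the Hahn--Banach theorem gives a random point $Y\in\DD$ with $\EE\sigma(Y)\ge\sqrt\tau$ for all of them.

Let $\mathcal S(x)=(1-\delta)x+a$, where $a$ is independent of $Y$ and has a continuous density supported in $|a|\le\delta$. Let $\omega$ be $\epsilon$ plus the density of $\mathcal S(Y)$. Put
\[
q=\frac1{\epsilon'+\cR\omega},\qquad u_1=\min\Big(\frac1{\cR^*q},\frac1\epsilon\Big),\qquad u_2=\frac{1-u_1\cR^*q}{\cR^*1}.
\]
The pairs $(q,u_1)$ and $(1,u_2)$ form a filter of gain one. Since $\omega\ge\epsilon$,
\[
\int|J_\omega-\cR^*q|\le\int_{\mathcal Z}\frac{\epsilon'}{\epsilon(\epsilon'+\epsilon\cR1)}.
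\]
So we can choose $\epsilon'$, independently of $\delta$, such that $\int\rho u_1\le\Lambda_\pm+C\epsilon$. The noise level $\sigma_1$ of the first pair satisfies
\[
\int\omega\sigma_1^2=\int_{\mathcal Z}q^2\,\cR\omega\,\cR(\rho u_1^2)\le\int\rho u_1^2\cR^*q\le\int\rho u_1 .
\]
The bounded function $u_2$ vanishes outside a set of area $O(\epsilon)$. By \eqref{eq:basic}, the second pair has noise level $O(\epsilon^{1/4})$. Hence some fixed value of $a$ gives $\EE\sigma(\mathcal SY)\le\sqrt{\Lambda_\pm}+C\epsilon^{1/4}$.

Compose all functions of the filter with this $\mathcal S$, which acts on points and on oriented lines. They are bounded independently of $\delta$. The operators $\cR$ and $\cR^*$ integrate over length and direction with uniformly continuous weights. As $\delta\to0$, the new filter therefore has gain $1+o(1)$ and noise level at most $\sigma\circ\mathcal S+o(1)$, uniformly. Dividing its functions $u$ by its gain gives a contradiction for small $\epsilon$ and $\delta$.
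\end{proof}

By uniform approximation we may assume in both lemmas that each $q$ is a cosine polynomial in $\lambda$. In the second lemma we renormalize the gain afterwards. All filters below have this form.

\section{Sampling above the critical level}\label{sec:above}
For a set $T$ of pixels let
\[
\mu(T)=\max\{\|h_T\|_1:\ h\in\ker A,\ \|h\|_1\le1\}.
\]
This function is increasing and subadditive. We write $Z_p$ for a random subset containing each element independently with probability $p$. We use the following known results.

\begin{itemize}
\item \emph{Park--Pham} \cite{PP}. Let $\mathcal F$ be an increasing family of subsets of a set of size at most $n$, with $\mathbb P(Z_p\in\mathcal F)\le1/2$. Then there is a family $\mathcal G$, called a cover, such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{U\in\mathcal G}(p/(C\log n))^{|U|}\le1/2$.
\item \emph{Random submatrices} \cite{Tropp}. If $G$ is symmetric of order at most $n$ with zero diagonal, then
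\[
\EE\|G_{Z_pZ_p}\|\le C\big(\log n\max|G_{xy}|+\sqrt{p\log n}\max\|Ge_x\|_2+p\|G\|\big).
\]
\item \emph{Delyon's inequality} \cite{Del}. A centered variable $Y$ satisfies $\EE\exp(Y-(Y^2+2\EE Y^2)/6)\le1$. This follows from $e^{y-y^2/6}\le1+y+y^2/3$.
\item \emph{Contraction} \cite{LT}. For independent uniform signs $\varepsilon_x$, a bounded set of vectors $h$ and a bounded function $\Psi$,
\[
\EE\sup_h\Big(\sum\varepsilon_x|h_x|-\Psi(h)\Big)\le\EE\sup_h\Big(\sum\varepsilon_xh_x-\Psi(h)\Big).
\]
This is proved one coordinate at a time, using $|h_x|-|h_x'|\le|h_x-h_x'|$.
\end{itemize}

\subsection{Independent sets of pixels}
\begin{lemma}\label{lem:indep}
Fix $\epsilon>0$. If $Z$ contains the pixels independently, each with probability at most $\kappa^{1+\epsilon}$, then $\EE\mu(Z)\le N^{-c}$.
\end{lemma}
\begin{proof}
We first approximate the unit vector $e_y$, for $y\notin X_0$, by an element of $\rg A^T$. Take a smooth radial function of integral one supported inside the unit square. By the Radon inversion formula it is the average over all directions of a ridge function with profile $G$, where $|G(s)|+|G'(s)|\le C/(1+s^2)$. Let $B=N^b$ with $b>0$ small. Give each retained ray at distance $s\le B$ pixel widths from $y$ the weight $\Delta R\cos\gamma\,G(s)/V$. Let $z^y$ be $A^T$ applied to these weights.

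We have $|z^y_x|\le Cp_{xy}$ for strips of width $B$. This is $O(1/B)$ if $d(x,y)>B^2$. For $d(x,y)\le B^2$ we replace the sum over rays by an integral, using Lemma~\ref{lem:views}. We omit directions within $1/B$ of an axis; elsewhere the integrand is $O(B^C)$-Lipschitz. The factor $\Delta R\cos\gamma$ converts the integral into one over direction and offset, which is the integral of the radial function over pixel $x$. The total error is $O(1/B+B^CN^{-c})$. For small $b$ we obtain $\|z^y-e_y\|_\infty\le C/B$. Lemma~\ref{lem:cross} also gives $\sum_y(z^y-e_y)_x^2\le CB^2N/V$.

Removing $X_0$ from $Z$ costs at most $N^{-c}$. We now symmetrize and contract, as in \cite{Tal}. Since $\langle z^y,h\rangle=0$ on $\ker A$,
\[
\EE\mu(Z)\le N^{-c}+2\,\EE\Big\|\sum_{y\in Z\setminus X_0}\varepsilon_y(e_y-z^y)\Big\|_\infty .
\]
By Bernstein's inequality the last expectation is at most $C(B\kappa^{\epsilon/2}+L/B)$. This is at most $N^{-c}$ for small $b$.
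\end{proof}

\subsection{An inexact dual certificate}
From now on let $\xi=\sign f-\EE\sign f$. Its entries are independent and centered, with $|\xi_y|\le1$ and $c\kappa\le\EE\xi_y^2\le\kappa\rho(y)$.

\begin{lemma}\label{lem:cert}
For every filter with $\phi>0$ there is $\vartheta<1$ with the following property. For each $\delta>0$, w.h.p.\ there are $z\in\rg A^T$ and a set $T$ such that $\|z\|_\infty\le C$, $\mu(T)\le N^{-c}$ and
\begin{align*}
|z_x-\phi(x)\sign f_x|&\le\delta&&(x\in I\setminus T),\\
|z_x|&\le\max\big(\sigma(x)/\sqrt\tau,\ \vartheta\phi(x)\big)+\delta&&(x\notin I\cup T).
\end{align*}
\end{lemma}
\begin{proof}
Let $K=\sum Q\diag(u)$, summed over the pairs of the filter, and let $\Sigma$ be the covariance of $K\xi$. By Lemmas~\ref{lem:cross} and~\ref{lem:fbp},
\[
\Sigma_{xx}\le\frac{\sigma(x)^2+o(1)}{2\tau L},\qquad |\Sigma_{xx'}|\le \frac{C}{d(x,x')}+\frac CH .
\]
For $y\notin X_0$ they also give $K_{yy}=\phi(y)+o(1)$, and $|K_{xy}|\le\vartheta\phi(x)$ for $x\ne y$, with some $\vartheta<1$. Put $D=L^{10}$.

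\emph{Step 1: truncation.} The rows and columns of $K\diag(\EE\xi_y^2)^{1/2}$ have squared norm $O(1/L)$. Delete its singular values above $D/\sqrt\kappa$, and write the result as $\tilde K\diag(\EE\xi_y^2)^{1/2}$. By Cauchy--Schwarz, deleting the singular values above $s$ changes an entry by at most $1/s$ times the product of its row norm and column norm. Therefore
\[
|\tilde K_{xy}-K_{xy}|\le C/D,\qquad\|\tilde K\|\le CD/\kappa .
\]
The range and the column norms do not increase, and the new covariance satisfies $\tilde\Sigma\preceq\Sigma$. We take $z=\tilde K\xi$.

Let $K'$ keep only the entries of $\tilde K$ with $d(x,y)>D$, and let $\zeta=K'\xi$. The entries of $K'$ are $O(1/D)$, and $\|K'\|\le CD/\kappa$. The covariance $\Sigma'$ of $\zeta$ differs entrywise from $\tilde\Sigma$ by $O(\kappa D^2)$. Bernstein's inequality gives $\|\zeta\|_\infty\le C$ w.h.p. Also, w.h.p.\ no pixel has more than $C$ points of $I$ within distance $D$, where distance means $d$. Hence $\|z\|_\infty\le C$.

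\emph{Step 2: classes of weakly correlated pixels.} Join $x\ne x'$ if $|\tilde\Sigma_{xx'}|>L^{-6}$. Suppose $x$ has $j\ge1$ neighbors, and let $U$ consist of these and $x$. Bounding $\|\Sigma_{UU}\|$ by its row sums gives
\[
jL^{-12}\le\tilde\Sigma_{xx}\|\tilde\Sigma_{UU}\|\le C(\sqrt j+j/H).
\]
So $j\le CL^{24}$. The pixels therefore split into $O(L^{24})$ classes, within each of which the off-diagonal entries of $\Sigma'$ have size at most $2L^{-6}$.

\emph{Step 3: splitting the image.} Independently of $f$, assign each pixel at random to one of $\lceil L\rceil$ parts $X_i$, $i\ge1$. Put
\[
\zeta^i=K'(1_{X_i}\xi),\qquad
\Gamma^i=K'\diag\Big(1_{X_i}(y)\frac{\xi_y^2+2\EE\xi_y^2}3\Big)K'^T .
\]
Let $\mathcal E_i$ be the event that
\[
\|\zeta^i\|_\infty\le CL^{-1/2},\qquad\max_{x,x'}\big|\Gamma^i_{xx'}-\Sigma'_{xx'}/\lceil L\rceil\big|\le L^{-6},\qquad\|\Gamma^i\|\le CD^2/\kappa .
\]
The first two bounds follow from Bernstein's inequality, with variances $O(L^{-2})$ and $O(D^{-2})$. The third follows from the matrix Chernoff bound \cite{Tropp2}, since the rank-one summands have norm $O(1/\kappa)$. Thus $\mathcal E=\bigcap_i\mathcal E_i$ holds w.h.p.

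\emph{Step 4: the pixels with large noise.} Fix a class $Y$, a sign, an index $i_0$ and a grid vector $a$ with $d(0,a)\le D$. Let $T_*$ be either of the sets
\[
\{x\in Y:\ \pm\zeta_x\ge\sigma(x)/\sqrt\tau+\delta/2\},\qquad
\{x\in Y:\ \pm\zeta_x\ge\delta/2,\ x+a\in I\cap X_{i_0}\}.
\]
We claim that $\mathbb P(\mathcal E,\ \mu(T_*)>N^{-c})\le N^{-c}$.

For $U\subset Y$, let $\eta_i(U)$ be the norm of the off-diagonal part of $\Gamma^i_{UU}$, and let $\eta(U)=\max_{i\ne i_0}\eta_i(U)$. Fix $i\ne i_0$, and let $\mathbb P_i$ denote probability conditional on the partition and on $\xi$ in $X_i$. We first show that for some $\epsilon>0$ and every $U\subset Y$,
\begin{equation}\label{eq:spread}
\mathbb P_i\big(\mathcal E,\ U\subset T_*,\ \eta(U)\le3L^{-3}\big)\le\kappa^{(1+2\epsilon)|U|}.
\end{equation}
Let $\zeta'$ and $\Gamma'$ be the sums of $\zeta^j$ and $\Gamma^j$ over $j\ne i,i_0$. On the event in \eqref{eq:spread} we have $\pm\zeta'_x\ge l_x$ for $x\in U$, where $l_x$ is the level defining $T_*$ minus $CL^{-1/2}$. We also have $\Gamma'_{UU}\preceq\diag(b_x)$, with deterministic $b_x=(\sigma(x)^2+o(1))/(2\tau L)>0$. Apply Delyon's inequality to the independent summands of $\pm\sum_{x\in U}l_x\zeta_x'/b_x$. It shows that these two properties hold together with probability at most $\prod_{x\in U}\exp(-l_x^2/2b_x)$.

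For the first kind of $T_*$, each factor is at most $\kappa^{1+3\epsilon}$. For the second kind each factor is at most $\kappa^{3\epsilon}$, and the independent event $U+a\subset I\cap X_{i_0}$ has probability at most $(C\kappa)^{|U|}$. This proves \eqref{eq:spread}.

Put $p=\kappa^{1+\epsilon}$. On $\mathcal E_i$, the random submatrix bound gives $\EE\,\eta_i(Z_p)\le CL^{-5}$, where the mean is over $Z_p\subset Y$. So the increasing family $\{\eta_i>L^{-3}\}$ has a Park--Pham cover $\mathcal G_i$. This cover depends only on the data on which $\mathbb P_i$ conditions. By Lemma~\ref{lem:indep}, the family $\{\mu>N^{-c}\}$ has a deterministic cover $\mathcal G_0$. For each of these covers, the right side of \eqref{eq:spread} sums to at most $CL\kappa^\epsilon$. Hence, outside an event of probability $N^{-c}$, on $\mathcal E$ the set $T_*$ contains no member $U$ of any cover with $\eta(U)\le3L^{-3}$.

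Suppose now that $\eta(T_*)>L^{-3}$, and take a minimal $U_0\subset T_*$ with this property. The entrywise bounds give $|U_0|\ge3$. A matrix on $U_0$ with zero diagonal is $(|U_0|-2)^{-1}$ times the sum of its restrictions to the sets $U_0\setminus\{x\}$. By minimality, $\eta(U_0)\le3L^{-3}$. But $U_0$ contains a member of some $\mathcal G_i$, a contradiction. So $\eta(T_*)\le L^{-3}$. Then $T_*$ contains no member of $\mathcal G_0$, which proves the claim.

\emph{Step 5: conclusion.} Let $T$ be the union of all $L^{O(1)}$ sets $T_*$ and of the set of pixels having two points of $I$ within distance $D$. The last set is a union of $L^{O(1)}$ independent sets of density $O(\kappa^2)$: fix the two displacements, and a coset of a sublattice of spacing $\lceil3D\rceil$. Lemma~\ref{lem:indep} and Step 4 give $\mu(T)\le N^{-c}$ w.h.p.

Let $x\notin T$. If no point of $I$ is within distance $D$, then $z_x=\zeta_x+o(1)$ and $|\zeta_x|<\sigma(x)/\sqrt\tau+\delta/2$. Otherwise there is exactly one such point $y$, and $|z_x-K_{xy}\sign f_y|\le\delta/2+o(1)$. Since $I\cap X_0=\emptyset$ w.h.p., the lemma follows.
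\end{proof}

\subsection{Exact recovery}
To absorb the errors on the support we use a thinning argument. Thinning is used for the same purpose in \cite{Chen}.

\begin{lemma}\label{lem:inj}
W.h.p., $\|h_I\|_1\le C_0\|h_{I^c}\|_1$ for all $h\in\ker A$, with a constant $C_0$.
\end{lemma}
\begin{proof}
Realize $I$ as the positive part of a signed-spikes image with parameter $2k$, support $I'$ and signs $\varepsilon_x$. Apply Lemma~\ref{lem:cert} to that image, with $\delta=1/2$ and the filter $(1,1/\cR^*1)$. Put $\Psi(h)=\frac12\|h_{I'}\|_1+C\|h_{I'^c}\|_1$. Since $\langle z,h\rangle=0$,
\[
\EE\sup_{h\in\ker A,\ \|h\|_1\le1}\Big(\sum_{x\in I'}\varepsilon_xh_x-\Psi(h)\Big)=o(1).
\]
Conditionally on $I'$, contraction lets us replace $h_x$ by $|h_x|$. The supremum is non-negative, so Markov's inequality gives w.h.p.
\[
\|h_I\|_1-\|h_{I'\setminus I}\|_1\le\Psi(h)+o(1)\|h\|_1\qquad(h\in\ker A).
\]
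Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Lemma~\ref{lem:inj} shows that $A_I$ is injective. Take the filter from Lemma~\ref{lem:posfilter} or~\ref{lem:signedfilter}, and put
\[
\eta=\min_\DD\big(\phi-\max(\sigma/\sqrt\tau,\vartheta\phi)\big)>0 .
\]
Choose $\delta$ with $3\delta(1+C_0)\le\eta/2$, and take $z$ and $T$ from Lemma~\ref{lem:cert}. For signed-spikes put $z'=z$ and $\epsilon=1$.

For spikes, take a smooth $\phi_1$ within $\delta$ of $\phi$. By Radon inversion there is a continuous function $w$ on lines whose average over the directions through $x$ is $\phi_1(x)$. Fix $\epsilon>0$ so small that $\epsilon|w|$, $\epsilon\|z\|_\infty$ and $\epsilon\eta$ are at most $1/2$. Let $z^0$ be $A^T$ applied to the positive weights $\Delta R\cos\gamma\,(1-\epsilon w)/V$ on the retained rays. By Lemma~\ref{lem:views}, $0\le z^0_x\le1-\epsilon\phi_1(x)+o(1)$ everywhere, and the upper bound is attained up to $o(1)$ outside $X_0$. Put $z'=z^0+\epsilon z$.

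In both cases $z'\in\rg A^T$ is bounded. It satisfies $|z'-\sign f|\le3\epsilon\delta$ on $I\setminus T$, and $|z'|\le1-\epsilon(\eta-3\delta)$ outside $I\cup T$. For $h\in\ker A$ we obtain
\begin{align*}
|\langle\sign f,h\rangle|=|\langle\sign f-z',h\rangle|
&\le(1-\epsilon\eta+3\epsilon\delta)\|h_{I^c}\|_1+3\epsilon\delta\|h_I\|_1+C\mu(T)\|h\|_1\\
&\le(1-\epsilon\eta/2+o(1))\|h_{I^c}\|_1 .
\end{align*}
Now apply \eqref{eq:dual}.
\end{proof}

\section{Sampling below the critical level}\label{sec:below}

\subsection{Approximate null vectors}
In this section products and inequalities of vectors are entrywise. Fix $0<\epsilon<1/2$ and put $t=\sqrt{2(1-\epsilon)L}$. For positive weights $\omega_x$, let $P$ be the orthogonal projection onto $\omega^{1/2}(\rg A^T+\mathbb R\mathbf 1)$.

\begin{lemma}\label{lem:null}
There is $b>0$ such that the following holds with $B=N^b$. Let $1\le\omega_x\le\sqrt B$ and $|a_x|\le C$ be deterministic. Then there are a deterministic projection $P^0\preceq P$, numbers $s_x\ge0$ and random vectors $\psi^\pm$ such that
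\[
s_x^2\le\kappa\sum_y(P^0_{xy})^2a_y^2\rho(y),\qquad \psi^\pm\ge-s/t\mp a\xi,
\]
and w.h.p.\ $\|\omega^{1/2}P\psi^\pm\|_1=o(k)$.
\end{lemma}
\begin{proof}
Put $D=\min(H^{1/4},\kappa^{-\epsilon/6})$. The exponents $C$ in the factors $B^C$ below do not depend on $b$. We take $b$ so small that all these factors are at most $D/B$.

\emph{Step 1: the projection.} In each view, form blocks of $\lfloor B\rfloor$ consecutive retained rays whose chords have length at least $1/B$. Leave a bounded gap between blocks, so that different blocks of a view share no pixel. Only $O(m/B)$ rays remain unused. Let $P^0$ project onto the span of the weighted rows in all blocks. Then $P-P^0$ has rank $O(m/B)$.

The Gram matrix of a block has smallest eigenvalue at least $NB^{-C}$. To see this, note that $W$ is a non-negative cosine polynomial of bounded degree with mean at least $c$. So $W\ge B^{-C}$ outside a proportion $1/(2B)$ of the frequencies. The Fourier transform of a unit vector with at most $B$ entries has at most half of its energy at those frequencies. Integrating along the chord and applying Lemma~\ref{lem:gram} proves the bound. The weights only increase the Gram matrix.

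Let $P_v$ be the sum of the block projections of view $v$, and let $\bar P=\sum_vP_v$. The entries of $P_v$ have size at most $B^C/N$. Lemma~\ref{lem:cross} gives
\[
\sum_y|\bar P_{xy}\bar P_{x'y}|\le B^C\kappa\Big(\frac1{d(x,x')}+\frac1H\Big),\qquad
\|\bar P-P^0\|_F^2\le\sum_{v\ne v'}\tr(P_vP_{v'})\le\frac{B^Cn\kappa}H .
\]
For the Frobenius bound, write $\bar P=UU^T$ with $U$ made of orthonormal bases of the blocks, and compare eigenvalues with those of $U^TU$.

Call $x$ good if $\|(\bar P-P^0)e_x\|_2^2\le\kappa H^{-1/2}$. All but $B^CnH^{-1/2}$ pixels are good. For good $x,x'$,
\begin{equation}\label{eq:good}
|P^0_{xx'}|\le\sum_y|P^0_{xy}P^0_{x'y}|\le B^C\kappa\big(d(x,x')^{-1}+H^{-1/4}\big).
\end{equation}
Let $P'$ keep the entries of $P^0$ between good pixels with $d(x,y)>D$. The preceding bounds give $\|P'\|\le2$ and $\|P'-P^0\|_F^2\le B^Cn\kappa H^{-1/2}$.

Let $g=P'(a\xi)$, and let $s_x$ be the standard deviation of $g_x$. Where $s_x<\kappa/B$, replace both $g_x$ and $s_x$ by zero. Then $s_x$ obeys the stated bound, $s_x\le B^C\kappa$, and
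\begin{equation}\label{eq:lin}
\EE\|P(g-a\xi)\|_2^2\le C\kappa\|P'-P^0\|_F^2+\frac{C\kappa m}B+\frac{Cn\kappa^2}{B^2}\le \frac{Cn\kappa^2L}B .
\end{equation}
Where $s_x>0$, write $z_x=g_x/s_x=\sum_y\Phi_{xy}\xi_y$. The entries of $\Phi$ have size at most $B^C/D$. Its operator norm and its squared row and column norms are at most $B^C/\kappa$. By \eqref{eq:good}, $|\EE z_xz_{x'}|\le B^C/D$ when $d(x,x')>D$.

\emph{Step 2: a non-negative substitute for $1+tz_x$.} Let $\chi\ge0$ be smooth, even and supported in $[-1,1]$, with mean one under the standard normal law. Put
\[
F(z)=e^{tz-t^2/2}\chi(z-t),\qquad r_x=F(z_x)-1-tz_x .
\]
Then $0\le F\le\kappa^{-1+\epsilon/2}$. We claim that
\begin{equation}\label{eq:rem}
\EE\|P(sr)\|_2^2\le B^Cn\kappa^2\big(D^{-1}+D^2\kappa^{\epsilon/2}\big)\le 2n\kappa^2/B .
\end{equation}

Write $\chi(z)=\int\hat\chi(\eta)e^{i\eta z}d\eta$ and $\zeta=t+i\eta$, so that
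\[
F(z_x)=\int\hat\chi(\eta)e^{-i\eta t-t^2/2}e^{\zeta z_x}\,d\eta .
\]
For $|\zeta|\le2B$, a third-order expansion gives $\EE e^{\zeta z_x}=e^{\zeta^2/2}(1+O(B^C/D))$. In particular $\|e^{tz_x}\|_{L^2}\le N^C$. Since $\hat\chi$ decays rapidly, the range $|\eta|>B$ contributes $O(N^{-10})$ in $L^2$. For $|\eta|\le B$, factor
\[
\frac{e^{\zeta z_x}}{\EE e^{\zeta z_x}}=\prod_y(1+Y_{xy})=1+Z_x+\Theta_x,\qquad Z_x=\sum_yY_{xy}.
\]
Here $Y_{xy}$ is a centered function of $\xi_y$, and
\begin{equation}\label{eq:Y}
\|Y_{xy}-\zeta\Phi_{xy}\xi_y\|_{L^2}\le C\sqrt\kappa\,|\zeta\Phi_{xy}|^2 .
\end{equation}
Hence $\|Z_x-\zeta z_x\|_{L^2}\le B^C/D$. We have $\int\hat\chi e^{-\eta^2/2}d\eta=1$ and $\int\hat\chi e^{-\eta^2/2}\zeta\,d\eta=t$. So, up to an $L^2$ error $B^C/D$, the variable $r_x$ equals
\[
\tilde r_x=\int_{|\eta|\le B}c_x(\eta)\Theta_x\,d\eta,\qquad\text{with deterministic }|c_x|\le2|\hat\chi| .
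\]
This error is covered by the right side of \eqref{eq:rem}. The expansion also gives $\EE F(z_x)\le2$, and so $\EE\tilde r_x^2\le C\kappa^{-1+\epsilon/2}$.

Split the covariance of $\tilde r$ into the entries with $d(x,x')\le D$ and the rest. The first part has operator norm at most $CD^2\kappa^{-1+\epsilon/2}$. For the second, fix a value of $\eta$ for the row index and one for the column index, and let $b_y=\EE Y_{xy}Y_{x'y}$. Then $\sum_yb_y=\EE Z_xZ_{x'}=O(B^C/D)$, and
\[
\EE\,\Theta_x\Theta_{x'}=\prod_y(1+b_y)-1-\sum_yb_y=O\Big(\Big|\sum_yb_y\Big|^2+\sum_y|b_y|^2\Big).
\]
The matrix $(\Phi_{xy}^2)$ has norm at most $B^C/\kappa$, by its row and column sums. By \eqref{eq:Y}, the map $e_x\mapsto Z_x\in L^2$ therefore has operator norm at most $B^C/\sqrt\kappa$. Its Hilbert--Schmidt norm is at most $B^C\sqrt n$. So $(\EE Z_xZ_{x'})$ has Frobenius norm at most $B^C\sqrt{n/\kappa}$. Next, $\sum_y|b_y|^2\le B^C\kappa^2\sum_y\Phi_{xy}^2\Phi_{x'y}^2$. As a matrix in $x,x'$, this has entries at most $B^C\kappa$ and row sums at most $B^C$, hence Frobenius norm at most $B^C\sqrt{n\kappa}$. After integration, the second part of the covariance has Frobenius norm at most $B^CD^{-1}\sqrt{n/\kappa}$.

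The rank of $P$ is at most $m+1\le Cn\kappa L$. For any matrix $G$, both $(m+1)\|G\|$ and $\sqrt{m+1}\,\|G\|_F$ bound $|\tr(PG)|$. Applying these bounds to the two parts, multiplied on both sides by $\diag(s)$, proves \eqref{eq:rem}.

\emph{Step 3: the vectors.} Set $\psi^\pm=(s/t)(F(\pm z)-1)\mp a\xi$, where the first term is zero if $s_x=0$. The lower bound holds because $F\ge0$. We have $\psi^+=sr/t+g-a\xi$, and the same argument applies to $-z$. Thus \eqref{eq:lin} and \eqref{eq:rem} give
\[
\EE\|\omega^{1/2}P\psi^\pm\|_1\le B^{1/4}\sqrt n\,(Cn\kappa^2L/B)^{1/2}=o(k).\qedhere
\]
\end{proof}

\subsection{Spikes}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2, for spikes]
Choose $\epsilon$ and $\Omega$ with $\tau\nu(\Omega)<(1-2\epsilon)\int_\Omega\rho$. Enlarging $\Omega$ slightly, we may take it to be a finite union of disks intersected with $\DD$.

We choose the weights by a determinant argument of the kind used for radial isotropic position \cite{Barthe}. Let the columns of $U$ be an orthonormal basis of $\rg A^T+\mathbb R\mathbf 1$, and put $c_x=2(1-2\epsilon)L\kappa\rho(x)$. Let $\omega$ minimize
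\[
\log\det(U^T\diag(\omega)U)-\sum_xc_x\log\omega_x\qquad\text{over }1\le\omega_x\le\sqrt B .
\]
The derivative with respect to $\log\omega_x$ is $P_{xx}-c_x$. Hence $P_{xx}\le c_x$ wherever $\omega_x>1$.

The rows of $U$ indexed by $\Omega$ have rank at most $m(\nu(\Omega)+o(1))$. So the weight equal to $\sqrt B$ on $\Omega$ and to $1$ elsewhere gives a value at most $-ckL\log B$. The determinant is always at least one. It follows that the minimizer has $\omega_x\ge B^c$ on at least $cn$ pixels.

Apply Lemma~\ref{lem:null} with $a=\rho^{-1/2}$, so that $s_x^2\le\kappa P_{xx}$. Outside $I$ we have $\psi_x^+\ge\kappa\sqrt{\rho(x)}-s_x/t$. Where $\omega_x>1$, this is at least $c\kappa$. On the remaining pixels outside $I$, the negative part has total mass at most
\[
\sum_xs_x/t\le\sqrt{n\kappa(m+1)}/t\le Ck .
\]
The vector $h=\omega^{1/2}(\psi^+-P\psi^+)$ lies in $\ker A$ and has sum zero. W.h.p.,
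\[
\|(h_{I^c})_+\|_1\ge kN^c,\qquad\|(h_{I^c})_-\|_1\le Ck .
\]
Suppose $t^\star\le1$, and let $z=A^Tw$ be an optimal certificate. Then
\[
0=\langle\mathbf 1-z,h\rangle\ge(1-t^\star)kN^c-2Ck,
\]
which proves the claim.
\end{proof}

\subsection{Signed-spikes}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2, for signed-spikes]
Choose $\epsilon$ and a continuous $\omega\ge1$ with $\tau\int\omega<(1-\epsilon)\int\rho/J_\omega$. We have $J_\omega\ge c$ and $\int\omega J_\omega=1$. Approximating $1/J_\omega$ boundedly, we find a continuous $u>0$ with
\begin{equation}\label{eq:gap}
\tau\int\omega\int\rho u^2J_\omega<(1-\epsilon)\Big(\int\rho u\Big)^2 .
\end{equation}

We need the diagonal of $P$. Let $q=1/(\epsilon'+\cR\omega)$, and form $Q$ from cosine polynomials approximating $q$. The vector $\omega^{1/2}Qe_x$ lies in the range of $P$, so $P_{xx}\ge\omega_xQ_{xx}^2/\sum_y\omega_yQ_{xy}^2$. Since $q^2\cR\omega\le q$, Lemma~\ref{lem:fbp} gives
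\[
P_{xx}\ge\frac mn\big(\omega(x)\cR^*q(x)-o(1)\big)\qquad(x\notin X_0).
\]
As $\epsilon'\to0$, the function $\omega\cR^*q$ increases to $\omega J_\omega$, whose integral is one. On the other hand $\tr P\le m+1$. Therefore $m^{-1}\sum_xG(x)P_{xx}\to\int G\omega J_\omega$ for every continuous $G$.

Apply Lemma~\ref{lem:null} with $a=u\omega^{-1/2}$. Then $\sum_xs_x^2\le\kappa m(\int\rho u^2J_\omega+o(1))$. Put $\psi=(\psi^+-\psi^-)/2$ and $h=\omega^{1/2}(\psi-P\psi)\in\ker A$. The lower bounds on $\psi^\pm$ give
\[
|\psi+a\xi|\le\tfrac12(\psi^++\psi^-)+s/t .
\]
The vector $\omega^{1/2}$ lies in the range of $P$, so $\langle\omega^{1/2},\psi^\pm\rangle=o(k)$ w.h.p. By Cauchy--Schwarz and \eqref{eq:gap},
\[
\|h+u\xi\|_1\le\sum_x\omega_x^{1/2}s_x/t+o(k)\le(1-c)\,k\int\rho u .
\]
Here $\xi=\sign f$, and w.h.p.\ $\sum_{x\in I}u(x)=k(\int\rho u+o(1))$. Hence
\[
-\langle\sign f,h\rangle\ge\|h_{I^c}\|_1+ck,\qquad\|h_{I^c}\|_1\le Ck .
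\]
By \eqref{eq:dual}, $t^\star\ge1+c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The uniqueness test of \cite{JKL} has a sharp phase transition for regular fan-beam sampling, and Theorem~\ref{thm:main} gives its location under strong undersampling. The proof also shows why signs matter. For a non-negative image, a smooth backprojection can be added to the certificate, so the gain of the filter may vary across the disk. For a signed image the gain must be constant, although the rays do not sample the disk evenly.

Corollary~\ref{cor} agrees qualitatively with the findings of \cite{JS}: Gaussian performance for uniform non-negative images, a loss for signed ones, and dependence on where the nonzeros lie. Those experiments use $k$ proportional to $n$, a regime that the theorem does not cover. Total variation is not treated here either.

For non-negative images below the critical level we have proved that the test fails at every fixed tolerance. We have not excluded that the image remains the unique minimizer with a vanishing margin. Any such recovery would be unstable. With $h$ as in the proof for spikes and small $\delta>0$, the non-negative images $f+\delta(h_{I^c})_-$ and $f+\delta(h_{I^c})_-+\delta h$ have the same data and the same $\ell^1$-norm, while the second is at least $N^c$ times farther from $f$ than the first.

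\begin{thebibliography}{99}
\bibitem{DT} D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22 (2009), 1--53.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3 (2014), 224--294.
\bibitem{JKL} J. S. J\o rgensen, C. Kruschel and D. A. Lorenz. Testable uniqueness conditions for empirical assessment of undersampling levels in total variation-regularized x-ray CT. arXiv:1409.0214.
\bibitem{JS} J. S. J\o rgensen and E. Y. Sidky. How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT. arXiv:1412.6833.
\bibitem{PS} S. Petra and C. Schn\"orr. Average case recovery analysis of tomographic compressive sensing. arXiv:1208.5894.
\bibitem{AFST} G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.
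\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
\bibitem{PP} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37 (2024), 235--243.
\bibitem{Tit} E. C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press, 1986.
\bibitem{Tropp} J. A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math.} 346 (2008), 1271--1274.
\bibitem{Del} B. Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14 (2009), 752--779.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108 (1990), 363--369.
\bibitem{Tropp2} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.
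\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
\end{thebibliography}
\end{document}
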